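# Approximating Nonnegative Matrix Interdiction Below $n^{1/4}$ in Slightly Superpolynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matrix interdiction asks for $k$ columns of an $m\times n$ matrix whose deletion minimizes the sum of the row maxima. We study nonnegative matrices. For every $0<\varepsilon\le 1/2$, we give a deterministic $O(n^{1/4+\varepsilon})$-approximation running in time $(mn)^{O(\log(1/\varepsilon))}$. In the earlier algorithm with this factor, which treats 0/1 matrices, the exponent of the running time is polynomial in $1/\varepsilon$. For every $1\le c\le n^{1/4}$, we obtain the factor $n^{1/4}/c$ in time $(mn)^{O(c^{16}+\log\log n)}$. This gives a factor $o(n^{1/4})$ in time $(mn)^{O(\log\log n)}$. We also give a randomized $O(n^{1/3}\log^2 n)$-approximation running in nearly linear expected time.

## 1 Introduction

This paper concerns approximation algorithms for *matrix interdiction*. We are given an $m\times n$ matrix and an integer $k<n$, and must delete $k$ columns so that the row maxima of the remaining matrix have the smallest possible sum. Kasiviswanathan and Pan [4] introduced the problem to model the choice of border crossings to fortify. They showed that it is NP-hard, gave an additive inapproximability result, and obtained the factor $n-k$ with a linear-time greedy algorithm.

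We assume throughout that the entries are nonnegative, as they are in that application. The greedy analysis in [4] also needs this assumption. With negative entries, a constant row can shift the optimum to zero, so no multiplicative guarantee is possible in polynomial time unless P = NP.

For 0/1 matrices the problem is known as *minimum union*: choose $n-k$ of $n$ given sets so that their union is smallest. Chlamtáč, Dinitz, Konrad, Kortsarz and Rabanca [2] gave an $O(\sqrt n)$-approximation. The best factor we know of is $O(n^{1/4+\varepsilon})$, due to Chlamtáč, Dinitz and Makarychev [3]. They also showed that the exponent $1/4$ is optimal for polynomial time under a hypergraph version of the Dense versus Random conjecture.

The algorithm of [3] rounds $\log_n(n/(n-k))$ to a fraction $p/q$ and exhaustively guesses about $p$ elements of the optimal union. The critical instances have this quantity near $1/2$. Any fraction other than $1/2$ that lies within $O(\varepsilon)$ of $1/2$ has $p=\Omega(1/\varepsilon)$, so that method makes $\Omega(1/\varepsilon)$ guesses.

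We reduce the number of guesses exponentially and obtain three results.

1. The factor $O(n^{1/4+\varepsilon})$ is achievable deterministically in time $(mn)^{O(\log(1/\varepsilon))}$, for $0<\varepsilon\le1/2$ (Theorem 3(a)).
2. The factor $n^{1/4}/c$ is achievable deterministically in time $(mn)^{O(c^{16}+\log\log n)}$, for $1\le c\le n^{1/4}$ (Theorem 3(b)).
3. The factor $O(n^{1/3}\log^2n)$ is achievable with probability at least $1/2$ in expected time $mn\log^{O(1)}(mn)$ (Theorem 4).

The second running time is slightly superpolynomial. In strictly polynomial time our factor is still $O(n^{1/4+\varepsilon})$, and the gain over [3] is in the running time.

Several ingredients come from earlier work. The search for sets of columns with small cost per column is from [2]. Guessing an element of the optimum to narrow a list of candidates is the "hair step" of Bhaskara et al. [1], adapted to minimum union in [3]. Paper [1] also uses additional guesses to improve the factor for densest $k$-subgraph.

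Our contribution is a step that uses $O(1)$ guesses to double the effect of all previous steps. It is built from the matchings that Hall's theorem supplies whenever no cheap set of columns is found. The doubling is similar in spirit to the logarithmic bound of Sárközy and Selkow [5] for the Brown–Erdős–Sós problem.

Section 2 fixes notation and rounds the matrix. Section 3 reduces the problem to finding one cheap set. Section 4 turns matchings into labelings, and Section 5 uses the labelings to prove the main theorem. Section 6 gives the nearly linear time algorithm.

## 2 Matrix Interdiction

Write $[n]=\{1,\dots,n\}$ and $r=n-k$. Logarithms are in base 2, and we assume $n\ge4$. Running times count an arithmetic operation on the entries as one step. For a nonempty $J\subseteq[n]$, let

$$val(J)=\sum_{i=1}^m\max_{u\in J}M_{i,u}.$$

**Definition 1 (Nonnegative Matrix Interdiction).** *Given a nonnegative rational $m\times n$ matrix $M$ and $0\le k<n$, find $J\subseteq[n]$ with $|J|=r$ that minimizes $val(J)$.*

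Fix an optimal set $J^*$ and put $\mathrm{OPT}=val(J^*)$. Since $val$ is monotone, it suffices to find a good set of at least $r$ columns.

**Cells.** Let $\gamma$ be the $r$th smallest column sum. Then $\gamma\le\mathrm{OPT}\le r\gamma$, and the case $\gamma=0$ is trivial. Our algorithms try the values $t=\gamma,2\gamma,\dots,2^{\lceil\log r\rceil}\gamma$ and return the best solution found. We analyze a run with $\mathrm{OPT}\le t\le2\,\mathrm{OPT}$.

Discard the columns whose sum exceeds $t$. None of them belongs to $J^*$. A *cell* is a pair in $[m]\times[mn]$. Define

$$N(u)=\{(i,l): l\le\lceil mnM_{i,u}/t\rceil\},\qquad N(J)=\bigcup_{u\in J}N(u),\qquad L=2mn.$$

**Lemma 1.** *We have $|N(J^*)|\le L$. If $|N(J)|\le RL$, then $val(J)\le4R\cdot\mathrm{OPT}$.*

*Proof.* Rounding adds less than one cell per row, so $\frac{mn}{t}val(J)\le|N(J)|\le\frac{mn}{t}val(J)+m$. Both claims follow. □

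## 3 Reduction to Finding a Cheap Set

In this section, we show that it is enough to find a few columns whose cost per column is low. The reduction loses only a constant factor.

**Definition 2 (Cheap Set Problem).** *The input is a set $U$ of at most $n$ columns with cell sets $N(u)$, integers $1\le s\le n$ and $\rho\ge2$, and a power of two $b$. Put $\tau=s/\rho$. We are promised a set $S\subseteq U$ with $|S|=s$ and $|N(S)|\le\tau b$. The task is to find a* cheap set, *that is, a set $K\subseteq U$ with $|K|\le2s$ and $|N(K)|<b|K|$.*

For any $K$, one minimum cut computation finds a subset $K'\subseteq K$ maximizing $b|K'|-|N(K')|$. The network has arcs of capacity $b$ from the source to the columns, infinite arcs from each column to its cells, and unit arcs from the cells to the sink.

Let $b_s$ be the least power of two that is at least $\rho L/s$, so that $b_s<2\rho L/s$. The following algorithm calls a procedure SEARCH for the cheap set problem. SEARCH may report failure only if the promise is false.

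ALGORITHM COLLECT($\rho$)

1. Set $J=\emptyset$. For $s=2^{\lfloor\log r\rfloor},\dots,4,2,1$, perform Step 2, which we call phase $s$.
2. Repeat the following until SEARCH fails.
   - (a) Run SEARCH on the columns outside $J$, with cell sets $N(u)\setminus N(J)$ and $b=b_s$. Let $K$ be the cheap set found.
   - (b) Add to $J$ a subset $K'\subseteq K$ maximizing $b_s|K'|-|N(K')\setminus N(J)|$.
   - (c) If $|J|\ge r$, output $J$ and stop.

**Lemma 2.** *COLLECT makes $O(n)$ calls to SEARCH and outputs a set $J$ with $|J|\ge r$ and $val(J)\le34\rho\cdot\mathrm{OPT}$.*

*Proof.* Each successful call adds at least one column. The promise holds whenever $|J^*\setminus J|\ge s$, because $L\le(s/\rho)b_s$. Thus phase $s$ can end in failure only when $|J^*\setminus J|<s$. It follows that the algorithm stops in phase $1$ at the latest, and that $|J^*\setminus J|<2s$ throughout phase $s$.

Suppose it stops in phase $s$. Before the last addition we have $|J|<r$, and hence $|J\setminus J^*|<|J^*\setminus J|<2s$. The output therefore has fewer than $4s$ columns outside $J^*$.

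At each addition, compare $K'$ with its subset $K'\cap J^*$. The price in force is at most $b_s$, so the choice of $K'$ gives

$$|N(K')\setminus N(J)|\le|N(K'\cap J^*)\setminus N(J)|+b_s|K'\setminus J^*|.$$

Over all additions, the sets $N(K'\cap J^*)\setminus N(J)$ are disjoint subsets of $N(J^*)$. The output thus covers at most $L+4sb_s\le(1+8\rho)L$ cells. Lemma 1 and $\rho\ge2$ complete the proof. □

## 4 Labelings from Matchings

We now fix an instance of the cheap set problem that satisfies the promise, with $b=(mn)^{O(1)}$. The columns of $S$ are called *good*. The algorithm does not know which columns these are.

To *test* a set $K$ of at most $2s$ columns, we solve the flow problem of Section 3. If it reveals a cheap subset, the search is over. Otherwise, by Hall's theorem, it gives each $u\in K$ a set of $b$ cells of $N(u)$, and these sets are pairwise disjoint. In that case $K$ has at most $\tau$ good columns.

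**In Lemmas 3–6 we assume that no test finds a cheap set.** We will derive a contradiction.

To *check* an arbitrary set $F$ of columns, we cut it into $\lceil|F|/s\rceil$ parts of size at most $s$ and test each part. Every checked set satisfies

$$|F\cap S|\le\tau\lceil|F|/s\rceil\le\tau+|F|/\rho.\tag{1}$$

Consider a family of at most $n$ nonempty *lists* $K_v\subseteq U$, each of size at most $s$. An *item* is a pair $(v,u)$ with $u\in K_v$. Its *root* is $v$, and it is good if $u$ is good. A *labeling* assigns labels to some of the items.

**Lemma 3.** *Let $p\ge1$. Suppose that $\sum_v|K_v|\le ps$ and that each column is in at most $p$ lists. In polynomial time we can construct polynomially many labelings with the following properties.*

- *(a) In each labeling, every label is used on at most $8p$ items, and these items have distinct roots.*
- *(b) For every set $G$ of good items, one of the labelings labels at least $|G|/8$ items of $G$ and uses at most $8\tau$ labels on good items.*

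*Proof.* Use the least admissible $p$, which is at most $n$. Let $q$ be a power of two in $[4p,8p)$. Hash the roots into $q$ buckets, uniformly and pairwise independently. Discard each bucket whose lists have total size above $2s$. For every other bucket, test the union of its lists.

Call $(v,u)$ *active* if the bucket of $v$ survives and no other list in that bucket contains $u$. The other lists in the bucket have expected total size at most $ps/q\le s/4$, so the bucket is discarded with probability at most $1/4$. Another list in it contains $u$ with probability at most $p/q\le1/4$. Each item is therefore active with probability at least $1/2$.

Using a second, independent hash function, mark the cells pairwise independently with probability $1/b$. Label an active item $(v,u)$ by the first marked cell, if any, among the $b$ cells given to $u$ in its bucket. Such a cell exists with probability at least $1-\binom b2/b^2\ge1/2$. A label occurs at most once in each bucket, which proves (a).

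The expected labeled fraction of $G$ is at least $1/4$. This fraction is thus at least $1/8$ with probability at least $1/7$. Labels of good items are marked cells of $N(S)$. Their expected number is at most $\tau$, so there are more than $8\tau$ of them with probability at most $1/8$. Since $1/7>1/8$, some outcome satisfies (b).

Both hash functions can be affine maps over a field of characteristic two followed by a projection. There are polynomially many such maps, and we enumerate them. □

The algorithm will branch over all these labelings. In the analysis, "label for $G$" means that we follow a branch satisfying (b). On that branch, the most frequent labels give the following fact, for every integer $1\le j\le8\tau$:

$$\text{some set of at most } j \text{ labels is carried by at least } \frac{j|G|}{64\tau}\text{ items of }G.\tag{2}$$

For $j=1$ we call such a label *popular*. The algorithm also branches over all choices of labels.

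To label a set $F$ of columns, we apply Lemma 3 to its one-element subsets. The columns with a given label then form a *fiber*, whose size is at most $8\max(1,|F|/s)$.

## 5 The Doubling Algorithm

In this section, we describe SEARCH and prove the main theorem. Set

$$C=2^{25},\qquad \alpha=\frac{Cn}{s^2},\qquad \beta=\frac{\rho^2}{Cs}=\frac{\rho}{C\tau},\qquad h=\max\left\{2,\left\lceil\frac{C^4n}{\rho^4}\right\rceil\right\},$$

$$A=h\alpha,\qquad B=h\beta,\qquad \omega=\frac{B^2}{A}=\frac{h\rho^4}{C^3n}\ge C.$$

We have not tried to optimize constants.

ALGORITHM SEARCH

1. If $\tau<h^4$, test every set of $\lfloor\tau\rfloor+1$ columns.
2. Otherwise, if $h^4\beta\le1$, run the shrinking construction of Lemma 5.
3. Otherwise, if $\rho^2s\ge2^{10}n$, label $U$ and check every union of at most $h^4$ fibers.
4. Otherwise, run the growing construction of Lemma 6.
5. Return any cheap set found. If there is none, report failure.

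A branch is abandoned if it asks Lemma 3 to handle a list of more than $s$ columns. In Steps 2–4 we have $\tau\ge h^4$, and consequently $h,\rho,\tau\le n$.

**Lemma 4.** *Steps 1 and 3 each lead to a contradiction.*

*Proof.* In Step 1 we have $\lfloor\tau\rfloor+1\le s$, so some tested set has more than $\tau$ good columns.

In Step 3, label $U$ for $S$ and apply (2) with $j=h^4$. This gives a checked set $F$ with $|F\cap S|\ge j\rho/64$ and $|F|\le8jn/s$. From $j\beta>1$ we get $j\rho/128>\tau$. From $\rho^2s\ge2^{10}n$ we get $j\rho/128\ge|F|/\rho$. Adding these inequalities contradicts (1). □

**The doubling chain.** The other two cases follow a common plan. Each works with sets that have a *type* $(x,y)$, where $x$ is a normalized lower bound on the good part of the set and $y$ is a normalized upper bound on its size. We will implement four operations.

| Operation | Input type | Output type |
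|---|---|---|
| Start($j$), for $j\le h^4$ | none | $(j\beta^2,\ j\alpha^2)$ |
| Multiply | $(x,y)$ | $(\beta x,\ \alpha y)$ |
| Square | $(x,y)$ | $(x^2,\ y^2/2)$ |
| Split | $(x,y)$ | $(x/h,\ 2y/h)$ |

For $e\ge2$, they produce a set $T_e$ of type $(hB^e,hA^e)$ by the following rules, in which $f\ge2$:

$$\begin{aligned}
T_2&=\mathrm{Start}(h^3), & T_3&=\mathrm{Multiply}(\mathrm{Start}(h^4)),\\
T_{2f}&=\mathrm{Split}(\mathrm{Square}(T_f)),\qquad & T_{2f+1}&=\mathrm{Multiply}(\mathrm{Square}(T_f)).
\end{aligned}\tag{3}$$

Building $T_E$ takes one Start and $O(\log E)$ other operations. Start will have $(mn)^{O(h^4)}$ branches, and each other operation will have $(mn)^{O(1)}$ branches.

**Lemma 5 (Shrinking).** *Suppose that $\tau\ge h^4$ and $h^4\beta\le1$. Then a chain (3) with $E\le2+\log n/\log\omega$ leads to a contradiction.*

*Proof.* Here $B\le h^{-3}$ and $\alpha\le A\le B^2<1$. Check $U$. The first inequality of (1) gives $\rho s\le2n$.

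Label $U$ for $S$, and call the resulting fibers *base fibers*. Each has size at most $8n/s\le s$. The *core* consists of the good columns in those base fibers that contain at least $D=\rho/128$ good columns. The other base fibers contain at most $8\tau D=s/16$ good columns in total, so the core has at least $s/16$ columns.

A set $F$ contained in the union of the base fibers has type $(x,y)$ if

$$F\text{ contains at least }2^{17}\tau^2x\text{ core columns},\qquad |F|\le s^2y/128.$$

We check every set constructed. Below, $g$ is the number of core columns in the input $F$. For now we assume that $\max(s,h)\le|F|\le s^2/8$.

*Start($j$).* Use the base fibers as lists, with $p=n/s$, and label for the core. Choose $j$ labels, and output the union of the base fibers in which any of them occurs. Its size is at most $j(8n/s)^2\le s^2j\alpha^2/128$.

To see that a suitable choice exists, draw the $j$ labels independently and uniformly from those used on good items. Consider a base fiber with $d>0$ labeled core items. These have distinct labels, so the fiber is selected with probability at least

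$$1-e^{-jd/(8\tau)}\ge\tfrac12\min\{1,jd/(8\tau)\}.$$

The fiber contains at least $\max(d,D)$ core columns. Its expected contribution is therefore at least

$$\tfrac d2\min\{1,jD/(8\tau)\}\ge\tfrac d2\,j\beta,$$

where we used $j\beta\le1$ and $D/(8\tau)\ge\beta$. The numbers $d$ sum to at least $s/128$. Some choice thus gives at least $j\beta s/256=2^{17}\tau^2j\beta^2$ core columns.

*Multiply.* Use the intersections of $F$ with the base fibers as lists, and label for the core columns of $F$. Output the union of the entire base fibers in which a popular label occurs. Its size is at most $(8|F|/s)(8n/s)\le\alpha|F|$. By (2) and the distinctness of the roots, it has at least $gD/(64\tau)\ge\beta g$ core columns.

*Square.* Label $F$ for its core columns. The new fibers have size at most $8|F|/s\le s$. Call a new fiber *rich* if it has at least $g/(128\tau)$ core columns. As above, the rich fibers contain at least $g/16$ core columns.

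Now use the new fibers as lists, and label for the core columns in rich fibers. Output the union of the new fibers in which a popular label occurs. This set has size at most $64|F|^2/s^2$. It includes at least $g/(2^{10}\tau)$ rich fibers, and hence at least $g^2/(2^{17}\tau^2)$ core columns. Its type is $(x^2,y^2/2)$.

*Split.* Cut $F$ into $h$ parts of size at most $\lceil|F|/h\rceil\le2|F|/h$. One of them has at least $g/h$ core columns.

*Choice of $E$.* Let $E$ be the least integer with $(B/A)^E\ge\rho$. Since $B/A=\omega/B\ge\omega$, it satisfies the claimed bound. Since $B/A=\rho^2s/(C^2n)<\rho$, we have $E\ge2$. Minimality gives $(\omega/B)^{E-1}<\rho$, so $B^{E-1}>\omega/\rho$. As $B\tau=h\rho/C$, we conclude that

$$B^E\tau\ge h\omega/C\ge1.$$

Every type in the chain for $T_E$ has $x\ge B^E\ge1/\tau$ and $y\le h^2A^2\le1$. Each set in the chain therefore has at least $2^{17}\tau\ge h$ good columns and at most $s^2/128$ columns. By (1), it has more than $s$ columns. This verifies the assumed size bounds inductively.

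Finally, let $F=T_E$. Since $|F|\ge s$, inequality (1) gives $|F\cap S|\le2|F|/\rho$. The type of $F$, however, gives

$$\frac{|F\cap S|}{|F|}\ge\frac{2^{24}}{\rho^2}\left(\frac BA\right)^E\ge\frac{2^{24}}{\rho},$$

a contradiction. □

In the remaining case the sets must grow. Simply taking neighborhoods could reach the same few good columns repeatedly. We avoid this by selecting the *roots* whose lists contain a popular label, since Lemma 3 guarantees that these roots are distinct.

**Lemma 6 (Growing).** *Suppose that $\tau\ge h^4$ and $\rho^2s<2^{10}n$. Then a chain (3) with $E\le2+\log n/\log\omega$, followed by one step with $(mn)^{O(h)}$ branches, leads to a contradiction.*

*Proof.* Here $B>h\rho^4/(2^{10}Cn)\ge\omega$, and so $C\le B\le A\le B^2$.

Label $U$ for $S$. Cut each fiber into at most $\lceil8n/s^2\rceil\le A$ lists of size at most $s$. Label these lists for their good items, with $p=n/s$.

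Form a bipartite multigraph whose two sides are disjoint copies of the two label sets. Each column labeled twice is an edge joining its two labels. Degrees are at most $8n/s$, and by Lemma 3(a) at most $A$ edges join any two vertices. There are at least $s/64$ good edges, and they touch at most $16\tau$ vertices.

For the analysis, put $D=\rho/2^{11}=2^{14}\beta\tau$. In the subgraph of good edges, repeatedly delete vertices of degree less than $D$. This removes at most $16\tau D=s/128$ edges. The remaining subgraph, the *core*, has minimum degree at least $D$ and at least $s/128$ edges.

A set $W$ of vertices on one side has type $(x,y)$ if

$$W\text{ touches at least }Dx/\beta^2\text{ core edges},\qquad |W|\le P:=y/\alpha^2.$$

Every type in (3) has $P\ge h$. Given $W$, let $F$ be the set of edges touching it, and let $g$ be the number of core edges in $F$. Put $p=8Pn/s^2$. Then

$$p\ge8A/C\ge1,\qquad |F|\le ps,\qquad 8p\le\alpha P/2.$$

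For each vertex $v$ on the opposite side, let $F_v$ consist of the edges of $F$ at $v$. These sets partition $F$, and $|F_v|\le AP$.

*Start($j$).* Choose $j$ core vertices on one side, or all of them if there are fewer. They touch at least $\min(jD,s/128)=jD$ core edges, since $j\le\tau$.

*Multiply, assuming $AP\le s$.* Label the lists $F_v$ for the core edges. Output the roots of the items with a popular label. There are at most $8p\le\alpha P$ of them, and at least $g/(64\tau)$ are core vertices. They touch at least $Dg/(64\tau)\ge\beta g$ core edges.

*Square, assuming $\alpha AP^2\le s$.* Since $\alpha P\ge1$, we may label the lists $F_v$ as in Multiply. Define

$$K_v=\{u\in F: u\text{ has the same label as some edge of }F_v\}.$$

Then $|K_v|\le8p\cdot AP\le s$. Each column is in at most $8p$ of these lists, so $\sum_v|K_v|\le8p^2s$. Lemma 3 thus applies to the lists $K_v$ with parameter $8p^2$.

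By the Cauchy–Schwarz inequality, at least $(g/8)^2/(8\tau)=g^2/(2^9\tau)$ ordered pairs $(u',u)$ of core edges of $F$ have equal labels, where $u'=u$ is allowed. Map such a pair to the item $(v,u)$, where $u'\in F_v$. This map is injective, because labels within $F_v$ are distinct. Its image $G$ consists of good items whose roots are core vertices.

Label the lists $K_v$ for $G$, and output the roots of the items with a popular label. Their number is at most $64p^2\le\alpha^2P^2/2$. The number of core vertices among them is at least

$$\frac{g^2}{2^{15}\tau^2}\ge\frac{2^{13}x^2}{\beta^2}.$$

Each of these has core degree at least $D$, so the output has type $(x^2,y^2/2)$.

*Split.* Cut $W$ into $h$ parts of size at most $\lceil P/h\rceil\le2P/h$. One of them touches at least $g/h$ core edges.

*Choice of $E$.* Let $E$ be the least integer with $h^3B^{E-1}\ge\tau$. Then $E\ge2$ because $\tau\ge h^4$, and the claimed upper bound holds because $B\ge\omega$. Minimality gives $B^{E-2}<\tau/h^3$, and hence

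$$h^5A^{E-2}\le h^5B^{2(E-2)}<\frac{\tau^2}{h}=\frac{s}{CB}\le s.$$

In the chain for $T_E$, Square is applied with $P=h^3A^{f-2}$ and $2f\le E$. There $\alpha AP^2=h^5A^{2f-2}\le s$. Multiply is applied with $P\le h^4A^{2f-2}$ and $2f+1\le E$, for some $f\ge1$. There $AP\le h^4A^{E-2}\le s$. Both assumptions therefore hold.

Finally, take $W=T_E$, for which $P=h^3A^{E-2}$ and $g\ge Dh^3B^{E-2}$. Label its edge set $F$ for the core edges, and apply (2) with $j=h$. Check the resulting union $F'$ of at most $h$ fibers. We have

$$|F'\cap S|\ge\frac{hg}{64\tau}\ge2^8h^3B^{E-1},\qquad |F'|\le8ph\le h^3A^{E-1}\le h^3B^{2(E-1)}.$$

Since $B^{E-1}<B\tau/h^3\le\rho$, both $|F'|/\rho$ and $\tau$ are at most $h^3B^{E-1}$. This contradicts (1). □

**Theorem 3.** *Nonnegative matrix interdiction has the following deterministic approximation algorithms. All implied constants are absolute.*

- *(a) For $0<\varepsilon\le1/2$, factor $O(n^{1/4+\varepsilon})$ in time $(mn)^{O(\log(1/\varepsilon))}$.*
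- *(b) For $1\le c\le n^{1/4}$, factor $n^{1/4}/c$ in time $(mn)^{O(c^{16}+\log\log n)}$.*

*In particular, the factor $n^{1/4}/(\log\log n)^{1/16}$ is achievable in time $(mn)^{O(\log\log n)}$.*

*Proof.* By Lemmas 4–6, SEARCH finds a cheap set whenever the promise holds. The value of $E$ depends only on $n$, $s$ and $\rho$. Every choice that depends on $S$ is covered by branching over labelings, labels, vertices or parts. By Lemma 2, COLLECT is thus a $34\rho$-approximation, and its running time is

$$(mn)^{O\left(h^4+\log(2+\log n/\log\omega)\right)}.$$

For (a), take $\rho=\lceil Cn^{1/4+\varepsilon}\rceil$. Then $h=2$ and $\omega\ge n^{4\varepsilon}$.

For (b), take $\rho=\lfloor n^{1/4}/(34c)\rfloor$. If $\rho<2$, then $n<(68c)^4$, and we solve the instance exactly by trying all sets of columns. Otherwise $\rho\ge n^{1/4}/(68c)$, so $h=O(c^4)$. Together with $\omega\ge C$, this gives the stated time. □

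## 6 Nearly Linear Time Approximation Algorithm

In this section, we replace the flow computations by a greedy procedure and use one labeling per phase. Put $\ell=\lceil\log n\rceil+1$ and $\rho=\lceil4\ell n^{1/3}\rceil$. In phase $s$, let $b=b_s$ and $\tau=s/\rho$ as before. We use the original cell sets of Section 2.

To *sweep* a group of at most $s$ columns, begin with all cells free and process the columns in turn. A column with at least $b$ free cells takes $b$ of them and is *served*. Any other column is *blocked*. If at least half of the columns are blocked, add the blocked columns to $J$. Otherwise, make a new pass over the blocked columns with all cells free again. Served columns keep the cells they took.

**Lemma 7.** *A sweep of $K$ takes $O(m|K|)$ operations and either serves or adds every column. The added columns cover at most $2b$ cells per column. Each cell is taken at most $\ell$ times, and at most $\ell\tau$ columns of $J^*$ are served.*

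*Proof.* Within a row, always take the lowest free cells. The taken cells then form a prefix of each row, so processing a column takes $O(m)$ operations. The number of columns at least halves between passes. This gives the time bound and shows that there are at most $\ell$ passes.

In the last pass, each served column takes $b$ cells, and each blocked column has fewer than $b$ cells that remain free. When blocked columns are added, they are at least as numerous as the served ones, which gives the cost bound. The last claim follows from $|N(J^*)|\le\tau b$. □

ALGORITHM FAST

1. Set $J=\emptyset$. For $s=2^{\lfloor\log r\rfloor},\dots,2,1$, perform Steps 2–4. Stop as soon as $|J|\ge r$.
2. Divide the columns outside $J$ into at most $2n/s$ groups of size at most $s$, and sweep each group.
3. Mark each cell independently with probability $\min(1,2\ell/b)$. Label each served column by a marked cell that it took, if there is one.
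4. Divide each label class into as few groups of size at most $s$ as possible, and sweep each group.
5. Output $J$, adding arbitrary columns if $|J|<r$.

**Theorem 4.** *For nonnegative matrices, Algorithm Fast is an $O(n^{1/3}\log^2n)$-approximation with probability at least $1/2$. Its expected running time is $mn\log^{O(1)}(mn)$.*

*Proof.* We first show that, with probability at least $1/2$, every completed phase $s$ leaves $|J^*\setminus J|<s$.

If $s<\rho$, each column of $J^*$ has fewer than $b$ cells, so Step 2 adds all of them. If $s>2\ell n/\rho$, Step 2 leaves at most $(2n/s)\ell\tau<s$ of them.

Suppose instead that $\rho\le s\le2\ell n/\rho$. Some served column remains unlabeled with probability at most $ne^{-2\ell}\le1/(4n)$. By the Chernoff bound and $\tau\ge1$, more than $12\ell\tau$ cells of $N(J^*)$ are marked with probability at most $2^{-12\ell}$. There are at most $\ell\le n$ phases, so the total probability of these events is at most $1/2$.

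Assume that none of them occurs. By Lemma 7, each label class has at most $2\ell n/s$ columns. After Step 4, the number of columns of $J^*$ outside $J$ is therefore at most

$$12\ell\tau\cdot\ell\tau\left(1+\frac{2\ell n}{s^2}\right)=12\ell^2s\left(\frac{s}{\rho^2}+\frac{2\ell n}{s\rho^2}\right)\le\frac{48\ell^3n}{\rho^3}\,s<s.$$

It follows that the algorithm reaches $|J|\ge r$ without arbitrary additions. It also follows that $r-|J|<2s$ at the start of phase $s$. That phase adds fewer than $3s$ columns, which cover at most $6sb_s\le12\rho L$ cells. Summing over the phases and applying Lemma 1 gives the factor $48\ell\rho=O(n^{1/3}\log^2n)$.

There are $O(\ell^2)$ phases over all values of $t$. In each phase the sweeps take $O(mn)$ operations. The expected number of marked cells is at most $2\ell m^2n/b_s\le mn$, and they can be generated in sorted order by sampling the geometric gaps between them. A served column takes at most one interval of cells in each row, so $m$ binary searches find its label. □

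## 7 Conclusion

For nonnegative matrices, $O(\log(1/\varepsilon))$ guesses suffice for the factor $O(n^{1/4+\varepsilon})$, and $O(\log\log n)$ guesses suffice for a factor $o(n^{1/4})$. These bounds apply in particular to minimum union and to the bipartite network interdiction problem of [4]. We do not know whether the factor $n^{1/4+o(1)}$ can be reached in polynomial time.

## References

[1] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, and A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. In *Proceedings of STOC*, 2010.

[2] E. Chlamtáč, M. Dinitz, C. Konrad, G. Kortsarz, and G. Rabanca. The densest $k$-subhypergraph problem. In *Proceedings of APPROX*, 2016.

[3] E. Chlamtáč, M. Dinitz, and Y. Makarychev. Minimizing the union: tight approximations for small set bipartite vertex expansion. In *Proceedings of SODA*, 2017. arXiv:1611.07866.

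[4] S. Kasiviswanathan and F. Pan. Matrix interdiction problem. Report LA-UR-10-00541, Los Alamos National Laboratory, 2010.

[5] G. N. Sárközy and S. Selkow. An extension of the Ruzsa–Szemerédi theorem. *Combinatorica*, 25(1):77–84, 2005.
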